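# Optimal Sequential Detection of Signals with an Arbitrary Distribution of Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal appears at an unknown time and must be detected within a window of random length. The goal is to maximize the worst-case detection probability subject to a bound on the local conditional probability of false alarm. Tartakovsky, Berenkov, Kolessa and Nikiforov treated this problem for a geometrically distributed window. We remove that restriction. For every distribution of the window and every false alarm level, we identify the maximin value through a nonlinear eigenvalue equation and construct a procedure that attains it. We then study an explicit procedure, a CUSUM whose likelihood ratios are weighted by the tail of the window distribution. At every false alarm level, its detection probability is at least a fraction of the optimum that does not depend on the window distribution. If the hazard rate of the window has a limit, then under regularity conditions the ratio to the optimum tends to one as the false alarm probability vanishes. These conditions always hold for a signal in Gaussian noise.

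## I. Introduction

In radar surveillance, navigation integrity monitoring and optical detection of satellites, a signal lasts for a limited time and a late alarm is useless. The relevant measure of performance is then the probability of a timely alarm. Tartakovsky et al. [1] proposed maximizing its worst-case value under a constraint on the local probability of false alarm. For a geometric window they stated, on the basis of Poor's theorem [2], that a modified CUSUM procedure is optimal. They described the case of a fixed window longer than one observation as open, even asymptotically.

For a window of one observation, the Shewhart procedure is optimal [3], [4]. CUSUM procedures with variable thresholds were designed in [5], [6], and [6] derives the Finite Moving Average (FMA) procedure by optimizing within such a family. Sokolov, Spivak and Tartakovsky [7] compare several procedures for general duration distributions. Recently, Tajer and Heydari [8] studied a fixed window under an average run length constraint. They solve an averaged problem exactly and prove asymptotic minimax optimality for growing windows, but they do not claim exact minimax optimality for windows of two or more observations.

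In this paper we solve the maximin problem of [1] for an arbitrary window distribution (Theorem 1). Since the optimal procedure involves a functional equation, we also give an explicit one. It is optimal up to a constant factor for all distributions (Theorem 2). It is asymptotically optimal, with the exact constant, for wide classes of heavy, exponential and light tails (Theorem 3). In all three results the competitors are all procedures that meet the false alarm constraint.

Several tools are borrowed. Data-dependent weights on the change points come from Moustakides [9]; see also [2], [10]. Repeated one-sided tests come from Lorden [11], and the quasi-stationary start from Pollak [12]. Tajer [13] solves Pollak's delay problem by fixing the risk and optimizing false alarm protection, and obtains a recursion with deterministic weights. Our exact construction is similar in spirit. We also use Pickands' blocking argument [14] and an optimal stopping device of Darling, Liggett and Taylor [15].

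Section II formulates the problem. Section III presents the optimal procedure and Section IV the explicit alternative. Section V specializes to Gaussian noise, and Section VI concludes. The theorems are proved in the Appendix.

## II. The Model and the Optimality Criterion

The observations $Y_1,Y_2,\dots$ are independent. They have density $g$ up to an unknown time $\nu\ge0$ and density $f$ while the signal is present. Throughout, $f$ and $g$ are mutually absolutely continuous, and $\Lambda_n=f(Y_n)/g(Y_n)$ has a continuous distribution. Put $\Lambda=\Lambda_1$ and $L_{\nu,n}=\prod_{j=\nu+1}^n\Lambda_j$.

An alarm is timely if it falls in $(\nu,\nu+M]$. The window $M$ does not exceed the duration of the signal and has an arbitrary distribution
$$\pi_k=\Pr(M=k),\qquad w_k=\Pr(M\ge k),\qquad k=1,2,\dots.$$
Observations after $\nu+M$ do not affect timeliness, so we may compute under the law $\mathsf P_\nu$ of a persistent change at $\nu$. We write $\mathsf P,\mathsf E$ for the no-change law and its expectation.

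A procedure is a stopping time $T\ge1$, possibly with independent randomization. As in [1], let
$$\mathbb C(m,\alpha)=\Big\{T:\sup_{\ell\ge0}\mathsf P(T\le \ell+m\mid T>\ell)\le\alpha\Big\},$$
$$\mathsf{PD}(T)=\inf_{\nu\ge0}\operatorname{ess\,inf}\sum_k\pi_k\,\mathsf P_\nu(T\le\nu+k\mid Y_1,\dots,Y_\nu,\,T>\nu).$$
The problem is to attain $\mathsf{PD}^*=\sup_{T\in\mathbb C(m,\alpha)}\mathsf{PD}(T)$, where $m\ge1$ and $0<\alpha<1$.

By a change of measure, $\mathsf{PD}(T)\ge p$ holds if and only if
$$\sum_k\pi_k\,\mathsf E[uL_{\nu,\nu+k};T>\nu+k]\le(1-p)\,\mathsf E[u;T>\nu]\tag{1}$$
for all $\nu$ and all integrable $u=u(Y_1,\dots,Y_\nu)\ge0$. Set
$$q=(1-\alpha)^{1/m},\qquad h=\frac{\alpha}{m(1-\alpha)}.$$
Every $T\in\mathbb C(m,\alpha)$ satisfies $\mathsf P(T>jm)\ge(1-\alpha)^j$, and hence
$$\sum_nq^{-n}\mathsf P(T>n)=\infty,\qquad \mathsf ET\ge1/h.\tag{2}$$
The procedure that ignores the data and stops with probability $1-q$ at each step belongs to the class. Thus $\mathsf{PD}^*\ge1-q\ge\alpha/m$.

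## III. An Optimal Detection Procedure

Let $\mathcal X$ be the set of nonnegative summable sequences $x=(x_1,x_2,\dots)$, with the $\ell^1$ norm, the coordinatewise order and the shift $\sigma x=(x_2,x_3,\dots)$. The coordinate $x_j$ weights the hypothesis that a signal is present and $j$ observations of its window remain.

Let $\mathcal U$ be the set of convex, nonincreasing, 1-Lipschitz functions $U:\mathcal X\to[0,\infty)$. For $U\in\mathcal U$ and $\beta>0$ define
$$F_U(y)=\mathsf E\big(q^{-1}U(q\Lambda\sigma y)-\Lambda y_1\big)^+,\qquad \mathcal R_\beta U(x)=\min_{u\ge0}\{\beta u+F_U(x+u\pi)\}.$$
Consider the following equation for the pair $(\beta,U)$:
$$U=\mathcal R_\beta U,\qquad U(0)=1.\tag{3}$$
Given a solution, let $u(x)$ be the smallest minimizer in $\mathcal R_\beta U(x)$, and define
$$\hat X_n=X_n+u(X_n)\pi,\qquad X_{n+1}=q\Lambda_{n+1}\sigma\hat X_n,\tag{4}$$
$$T^*=\inf\{n\ge1:U(X_n)\le q\Lambda_n\hat X_{n-1,1}\}.\tag{5}$$
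Here $\hat X_{n,1}$ is the first coordinate of $\hat X_n$.

**Theorem 1.** *For every $\pi$, $m$ and $\alpha$, equation (3) has a solution with $\beta>0$ and $U\in\mathcal U$. For any such solution there is a distribution $\mu^*$ on $\mathcal X$ with the following property. If $X_0\sim\mu^*$ is independent of the observations, then $\mathsf P(T^*>n)=q^n$ for all $n$, so that $T^*\in\mathbb C(m,\alpha)$, and*
$$\mathsf{PD}(T^*)=\mathsf{PD}^*=1-\beta .$$

*Remark 1.* In particular, $\beta$ is unique, and the optimum depends on $(m,\alpha)$ only through $q$. Lemma 1 characterizes $\beta$ by a monotone iteration.

*Remark 2.* Suppose $\pi_k=\varrho(1-\varrho)^{k-1}$. Then $\sigma\pi=(1-\varrho)\pi$, and the construction stays on the ray $X_n=s_n\pi$. By convexity, $\hat X_n=\max(s_n,s_*)\pi$ for a constant $s_*$, which is positive because $F_U(0)>U(0)$. Rule (5) stops when $U(s_n\pi)\le\varrho s_n/(1-\varrho)$, a threshold condition on $s_n$. We recover the form of the modified CUSUM in [1], with the factor $q(1-\varrho)$ in place of $1-\varrho$.

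*Remark 3.* We do not use Theorem 1 of [1]. In the arXiv version, its hypothesis $\mathsf P\{\Lambda>(1-\varrho)^{-1}\}=1$ contradicts $\mathsf E\Lambda\le1$. Its proof also uses an inclusion between false alarm classes opposite to the one established in its lemma. Theorem 3(b) below shows that the procedure of [1] is asymptotically optimal for geometric windows.

## IV. An Alternative Procedure: The Weighted CUSUM

Put $Z_{\nu,n}=w_{n-\nu}L_{\nu,n}$ and $Z_k=Z_{0,k}$, and define
$$T_B=\inf\Big\{n\ge1:\max_{0\le\nu<n}w_{n-\nu}L_{\nu,n}\ge B\Big\}.\tag{6}$$
For a geometric window this is the modified CUSUM of [1]. For a fixed window it is the window-limited CUSUM. In general it is a variable threshold procedure, in the spirit of [5], [6], with thresholds $B/w_k$.

Let $\tau_x=\inf\{k\ge1:Z_k\ge x\}$ and $w_\infty=0$, and put
$$G(x)=\mathsf P(\tau_x<\infty),\qquad \phi(x)=\mathsf E_0w_{\tau_x}=\mathsf E[Z_{\tau_x};\tau_x<\infty].$$
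Since $L_{0,k}\to0$ $\mathsf P$-a.s., the supremum of the $Z_k$ is attained. Hence $G$ is continuous and decreases from 1 to 0. On $\{T_B>\nu\}$ the procedure stops no later than a copy restarted at $\nu$. Therefore
$$\mathsf{PD}(T_B)=\sum_k\pi_k\mathsf P_0(T_B\le k)\ge\phi(B)\ge BG(B).\tag{7}$$

For $0<\lambda\le1$ define
$$c(\lambda)=\mathsf E\Big(1-\sup_{k\ge1}\lambda^kL_{0,k}\Big)^+,\qquad\kappa(\lambda)=\mathsf E\sup_{k\ge0}\lambda^kL_{0,k}.$$
A random walk drifting to $-\infty$ stays negative with positive probability, so $c(\lambda)>0$. On $(0,1)$ the function $\kappa$ is finite and continuous. Since $\mathsf E\sup_{k\ge1}\lambda^kL_{0,k}=\lambda\kappa(\lambda)$, we have
$$c(\lambda)=(1-\lambda)\kappa(\lambda)\ge1-\lambda,\qquad 0<\lambda<1.\tag{8}$$

**Theorem 2.** *For any $\pi$, $m$ and $\alpha$, choose $B$ with $G(B)=1-q$. Then $T_B\in\mathbb C(m,\alpha)$ and*
$$\mathsf{PD}(T_B)\ge\frac{(1-\alpha)c(1)}{1+(1-\alpha)c(1)}\,\mathsf{PD}^*.$$
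*The constant $c(1)$ depends only on $f$ and $g$.*

The next theorem removes the constant factor asymptotically. Assume that the hazard rate of the window converges, that is,
$$w_{k+1}/w_k\to r\in[0,1]\qquad(\text{with }0/0=0).\tag{9}$$
This covers all bounded windows, all mixtures of geometric laws, and every law with an eventually monotone hazard rate. Examples include the Poisson, negative binomial, and discrete Weibull and Pareto laws.

**Theorem 3.** *Fix $m$ and a distribution $\pi$ satisfying (9). Assume one of the following:*

- *(a) $r=1$ and $\mathsf E\Lambda^\gamma<\infty$ for some $\gamma>1$;*
- *(b) $0<r<1$, $\mathsf E|\log\Lambda|<\infty$, and $\mathsf E(r\Lambda)^\omega=1$ and $\mathsf E\Lambda^\gamma<\infty$ for some $1<\omega<\gamma$;*
- *(c) $r=0$, $g=\mathcal N(0,1)$ and $f=\mathcal N(\theta,1)$ with $\theta>0$.*

*Then there are thresholds $B=B_\alpha$ such that $T_B\in\mathbb C(m,\alpha)$ and*
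$$\lim_{\alpha\to0}\mathsf{PD}(T_B)/\mathsf{PD}^*=1.$$
*In cases (a) and (c), the threshold of Theorem 2 works and $\mathsf{PD}^*\sim\phi(B)$. In case (b), put*
$$\Psi(x)=\sum_{k\ge1}\mathsf P(Z_k\ge x),\qquad\mathcal H=\lim_{K\to\infty}\frac1K\,\mathsf E\max_{0\le k<K}(r^kL_{0,k})^\omega.$$
*Then $\mathcal H>0$, and*
$$\mathcal H^2\Psi(B)\sim\frac\alpha m,\qquad \mathsf{PD}^*\sim\frac{\omega}{(\omega-1)(1-r)\kappa(r)^2}\,\frac{\alpha B}{m}.\tag{10}$$

*Remark 4.* By (7), any smaller threshold that still meets the false alarm constraint does at least as well. Both theorems thus apply to a procedure whose threshold is calibrated to the constraint.

## V. Application to a Signal in Gaussian Noise

Let $g=\mathcal N(0,1)$ and $f=\mathcal N(\theta,1)$, $\theta>0$. Theorem 3 then applies to every distribution satisfying (9), with $\omega=1+2|\log r|/\theta^2$ in case (b).

The weights in (6) cannot be replaced by geometric ones. Suppose that $M\le k_*$, and take the modified CUSUM $T$ of [1] with any fixed $\varrho\in[0,1)$ and threshold $e^b$. Let $k=\lceil\max(b,1)\rceil$. If the first $k$ increments of its logarithmic statistic all exceed 1, then $T\le k$. So $T\in\mathbb C(m,\alpha)$ implies
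$$e^{-Ck}\le\mathsf P(T\le k)\le k\alpha ,$$
which forces $b\ge C'|\log\alpha|$ for small $\alpha$. Consequently
$$\mathsf{PD}(T)\le\mathsf P_0(T\le k_*)\le e^{-C''\log^2\alpha}=o(\alpha),$$
where $C,C',C''>0$. This is eventually worse than ignoring the data.

It was suggested in [1] that the FMA procedure is nearly optimal for all signal intensities at once. For a fixed window we obtain an asymptotic form of this statement. Let $\mathrm Q$ denote the standard normal tail.

**Corollary 1.** *Let $M\equiv d$, and let $T_{\rm FMA}$ be the first $n\ge d$ with $Y_{n-d+1}+\dots+Y_n\ge\sqrt d\,\mathrm Q^{-1}(1-q)$. Then $T_{\rm FMA}\in\mathbb C(m,\alpha)$, and for every $\theta>0$, as $\alpha\to0$,*
$$\mathsf{PD}(T_{\rm FMA})\sim\mathsf{PD}^*\sim\mathrm Q\big(\mathrm Q^{-1}(1-q)-\theta\sqrt d\big).$$

## VI. Conclusion

The maximin problem under a local false alarm constraint has an exact recursive solution for every distribution of the window. In general this solution requires a function of a vector state and a randomized start. The weighted CUSUM requires only a threshold. It loses at most a factor independent of the window distribution, and under the conditions of Theorem 3 the relative loss vanishes. We have not determined its exact limiting efficiency for oscillating hazard rates, or for $r=0$ outside the Gaussian model.

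## Appendix

### A. Proof of Theorem 1

Since $\mathsf E\Lambda=1$, both $F_U$ and $\mathcal R_\beta U$ belong to $\mathcal U$ when $U$ does. The minimum is attained, and each minimizer is at most $\mathcal R_\beta U(x)/\beta$. We use three further properties.

- $\mathcal R_\beta U$ is nondecreasing in $\beta$ and in $U$.
- With $U^{[a]}(x)=aU(x/a)$ for $a>0$, we have $\mathcal R_\beta(U^{[a]})=(\mathcal R_\beta U)^{[a]}$.
- If $U_n\to U$ pointwise in $\mathcal U$ and $\beta_n\to\beta>0$, then $\mathcal R_{\beta_n}U_n\to\mathcal R_\beta U$ pointwise. Indeed, the minimizers are bounded, and $F_{U_n}\to F_U$ uniformly on segments by dominated convergence and the Lipschitz property.

**Lemma 1.** *Let $J_0=0$ and $J_{n+1}=1+\mathcal R_\beta J_n$. Let $\beta_0$ be the supremum of those $\beta$ for which $\sup_nJ_n(0)<\infty$. Then $0<\beta_0\le1$, and (3) has a solution with $\beta=\beta_0$.*

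*Proof.* The functions $J_n$ increase with $n$. Put $A_n=J_n(0)=\sup J_n$. If $\beta\ge1$, the Lipschitz property makes $u=0$ a minimizer, so $A_{n+1}=1+A_n/q\to\infty$.

From $J_n\le1+F_{J_n}$, induction on $j\ge1$ gives
$$J_n(x)\le\sum_{i=0}^{j-1}q^{-i}+\mathsf E(q^{-j}A_n-x_jL_{0,j})^+.$$
Choose $j$ with $\pi_j>0$, and then $t$ with $\mathsf E(q^{-j}-t\pi_jL_{0,j})^+\le1/4$. Apply the inequality $J_n(0)\le\beta u+J_n(u\pi)$ with $u=tA_n$. For $\beta\le1/(4t)$ it yields $A_n\le2\sum_{i<j}q^{-i}$. Hence $\beta_0>0$.

For $\beta<\beta_0$, the limit $J=\lim J_n$ satisfies $J=1+\mathcal R_\beta J$. Put $A=J(0)$. Then $J^{[2]}=2+\mathcal R_\beta J^{[2]}$, with minimizers at most $2A/\beta$. For $\delta=\beta/(2A)$ it follows that $1+\mathcal R_{\beta+\delta}J^{[2]}\le J^{[2]}$. The iterates for $\beta+\delta$ therefore stay below $J^{[2]}$, so $\beta+\delta\le\beta_0$. Thus $A\to\infty$ as $\beta\uparrow\beta_0$.

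The functions $U_\beta=J^{[1/A]}\in\mathcal U$ satisfy $U_\beta(0)=1$ and $U_\beta=1/A+\mathcal R_\beta U_\beta$. They are bounded and equicontinuous on a separable space, so they converge pointwise along some sequence $\beta\uparrow\beta_0$. The limit solves (3). ∎

From now on fix any solution $(\beta,U)$ and write $F=F_U$. The set
$$\Gamma=\{(x,u)\in\mathcal X\times[0,1/\beta]:\beta u+F(x+u\pi)=U(x)\}$$
is closed, so $u(\cdot)$ is lower semicontinuous and hence Borel.

**Lemma 2.** *Run (4) from $X_0=0$ without stopping, and put $u_n=u(X_n)$. Let $T$ be any procedure with $\mathsf{PD}(T)\ge1-\beta'$, where $0<\beta'<1$. Put $b_n=\mathsf E[u_n;T>n]$. There are $C<\infty$ and $\lambda\in(0,1)$ such that:*

- *(a) $\mathsf E[u_\nu L_{\nu,\nu+k};T>\nu+k]\le C\lambda^kb_\nu$ for all $\nu,k\ge0$;*
- *(b) $\sum_nz^n\mathsf P(T>n)\le C\sum_nz^nb_n$ for $0<z\le1/q$;*
- *(c) if $\beta'<\beta$, then $\sum_nq^{-n}\mathsf P(T>n)<\infty$.*

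*Proof.* (a) Choose $K$ with $\lambda_0=\beta'/(1-w_{K+1})<1$. The expectations on the left of (1) are nonincreasing in $k$, so
$$\mathsf E[uL_{\nu,\nu+K};T>\nu+K]\le\lambda_0\mathsf E[u;T>\nu].$$
Apply this successively at times $\nu+jK$ with $u=u_\nu L_{\nu,\nu+jK}$.

(b) Solving (4) gives
$$\hat X_n=\sum_{\nu\le n}u_\nu q^{n-\nu}L_{\nu,n}\,\sigma^{n-\nu}\pi.\tag{A.1}$$
Also $1\ge U(X_n)\ge F(\hat X_n)\ge q^{-1}-\|\hat X_n\|$. Together with (a), this gives
$$(q^{-1}-1)\mathsf P(T>n)\le C\sum_{\nu\le n}(q\lambda)^{n-\nu}b_\nu.$$
Multiply by $z^n$, sum, and enlarge $C$.

(c) Put $e_n=q^{-n}\mathsf E[U(X_n);T>n]$, so that $e_0=1$. In the equality $U(X_n)=\beta u_n+F(\hat X_n)$, bound the positive part from below by its argument times $\mathbf 1_{\{T>n+1\}}$. By (A.1),
$$e_n-e_{n+1}\ge\beta q^{-n}b_n-\sum_{\nu\le n}q^{-\nu}\pi_{n+1-\nu}\,\mathsf E[u_\nu L_{\nu,n+1};T>n+1].$$
Summing over $n<N$ and using (1) gives $1\ge(\beta-\beta')\sum_{n<N}q^{-n}b_n$. Now use (b). ∎

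Let $T^x$ denote procedure (5) started from $X_0=x$. Put
$$\psi_y(l)=q^{-1}U(ql\sigma y)-ly_1,$$
so that the procedure continues at time $n+1$ exactly when $\psi_{\hat X_n}(\Lambda_{n+1})>0$. This function is continuous and nonincreasing in $l$ and in $y$, and $\psi_{ay}(l)=\psi_y(al)$. The set $\{\psi_y>0\}$ is an interval $[0,l(y))$, and $\mathsf P(\Lambda=l(y))=0$. Hence, for each fixed $y$, almost surely
$$\psi_y(\Lambda)\le0\ \Longrightarrow\ \text{there is }a<1\text{ with }\psi_{y'}(\Lambda)\le0\text{ for all }y'\ge ay.\tag{A.2}$$

**Lemma 3.**

- *(a) $\sum_k\pi_k\mathsf P_0(T^x>k)\le\beta$ for every $x$.*
- *(b) $\mathsf P(T^0>n)\ge q^n$ for every $n$.*
- *(c) Almost surely, $T^x$ is unchanged if the smallest minimizers in (4) are replaced by any nonanticipating, possibly randomized, choice of minimizers.*

*Proof.* Write $y=x+u(x)\pi$.

(a) For $v\in\mathcal X$ let $D_vU(x)=\lim_{t\downarrow0}[U(x)-U(x+tv)]/t\ge0$, and define $D_vF$ likewise. These limits exist by convexity. We have $U(x+tv)\le\beta u(x)+F(y+tv)$, with equality at $t=0$. Hence, by dominated convergence,
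$$D_vU(x)\ge D_vF(y)=\mathsf E\big[\Lambda\{v_1+D_{\sigma v}U(X_1)\};T^x>1\big].$$
Iterating gives $D_vF(y)\ge\sum_kv_k\mathsf P_0(T^x>k)$. Since $u(x)$ is a minimizer, $D_\pi F(y)\le\beta$.

(b) The function $a\mapsto U^{[a]}(x)$ is convex, nondecreasing and at most $a$. Its right derivative $H(x)$ at $a=1$ therefore lies in $[0,1]$, and $H(0)=1$. Since $U^{[a]}=\mathcal R_\beta U^{[a]}$,
$$U^{[a]}(x)\le\beta u(x)+\mathsf E\big(q^{-1}U^{[a]}(X_1)-\Lambda y_1\big)^+,$$
with equality at $a=1$. The integrand equals $a\psi_{y/a}(\Lambda)^+$. On $\{T^x=1\}$ it vanishes for $a$ near 1, by (A.2). Differentiating from the right gives
$$H(x)\le q^{-1}\mathsf E[H(X_1);T^x>1].$$
Iterate this from $x=0$.

(c) Run two choices on the same data. We show by induction that they stop together, and that until then $U$ is affine on the segment between their states. Suppose this holds for states $x^0,x^1$ with minimizers $u^0,u^1$. Interpolate linearly and put $y^t=x^t+u^t\pi$. Then
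$$U(x^t)\le\beta u^t+F(y^t)\le(1-t)U(x^0)+tU(x^1)=U(x^t),$$
so $F(y^t)$ is affine in $t$. The convex function $t\mapsto\psi_{y^t}(\Lambda)^+$ thus has an affine expectation, and is almost surely affine.

If it vanishes at an endpoint, then by (A.2) it vanishes near that endpoint, hence everywhere, and both runs stop. Otherwise it is positive throughout. Both runs then continue, and $U(q\Lambda\sigma y^t)$ is affine in $t$. ∎

*Proof of Theorem 1.* Lemma 1 gives existence. Since $\mathsf{PD}^*>0$, Lemma 2(c) and (2) give $\mathsf{PD}^*\le1-\beta$ and $\beta<1$. Lemma 3(a) and the Markov property give $\mathsf{PD}(T^*)\ge1-\beta$ for every initial distribution. It remains to construct $\mu^*$, which we do by Abel averaging.

Let $\Sigma(z)=\sum_nz^n\mathsf P(T^0>n)$ for $0<z<1/q$. Add to $T^0$ an independent alarm with probability $1-zq$ at each step. By (1), the resulting procedure has $\mathsf{PD}\ge1-zq\beta$, so $\Sigma(z)<\infty$ by Lemma 2(c). By Lemma 3(b), $\Sigma(z)\to\infty$ as $z\uparrow1/q$. Define probability measures on $\Gamma$ by
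$$\mu_z=\Sigma(z)^{-1}\sum_nz^n\,\mathsf P\big((X_n,u_n)\in\cdot\,,\,T^0>n\big).$$
Lemma 2(a) and (b) with $T=T^0$, together with (A.1) and $u_n\le1/\beta$, give
$$\int x_j\,d\mu_z\le a_j:=\frac C\beta\sum_{k\ge1}\lambda^k\pi_{j+k},\qquad\int u\,d\mu_z\ge\frac1C.$$
Since $\sum a_j<\infty$, there are positive $t_j\uparrow\infty$ with $\sum t_ja_j<\infty$. The sets $\{x:\sum t_jx_j\le R\}$ are compact in $\mathcal X$, so the family $(\mu_z)$ is tight. Let $\mu$ be a weak limit along a sequence $z\uparrow1/q$. It is carried by $\Gamma$, where $U(x)\ge\beta u$. Hence $\mu(U>0)>0$.

Define the kernel $\mathcal K\varphi(x,u)=\mathsf E[\varphi(q\Lambda\sigma y);\psi_y(\Lambda)>0]$, where $y=x+u\pi$. For bounded continuous $\varphi$ on $\mathcal X$,
$$\int\varphi U\,d\mu_z=\frac{\varphi(0)}{\Sigma(z)}+z\int\mathcal K(\varphi U)\,d\mu_z.$$
The function $\mathcal K(\varphi U)$ is continuous. Indeed, its integrand can be discontinuous at $y$ only if $\psi_y(\Lambda)=0<U(q\Lambda\sigma y)$. This forces $y_1>0$, so that $\psi_y$ is strictly decreasing and the event is null.

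Passing to the limit shows that $\mu\mathcal K$ and $q\mu_X$ agree on $\{U>0\}$, where $\mu_X$ is the $x$-marginal of $\mu$. The measure $\mu\mathcal K$ is carried by that set. At points of $\Gamma$ with $U(x)=0$ we have $u=0$ and $F(x)=0$, so $\mathcal K1=0$ there. Therefore $\tilde\mu=\mu(\cdot\mid U>0)$ satisfies $\tilde\mu\mathcal K=q\tilde\mu_X$.

Take $\mu^*=\tilde\mu_X$. If the minimizers are drawn from $\tilde\mu(du\mid x)$, the probability of no alarm in $n$ steps is exactly $q^n$. By Lemma 3(c), the same holds for $T^*$. ∎

### B. Proof of Theorem 2

The next two lemmas are also used for Theorem 3. Put
$$\zeta_\nu=\max_{n>\nu}Z_{\nu,n},\qquad G_K(x)=\mathsf P\big(\max_{0\le\nu<K}\zeta_\nu\ge x\big),\qquad\eta(x)=\sup_k\mathsf P(Z_k\ge x).$$
Thus $G_1=G$. We use Harris' inequality [16]: for independent random variables, two decreasing events are nonnegatively correlated, and an increasing and a decreasing event are nonpositively correlated.

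**Lemma 4.** *For $K\ge1$,*
$$\mathsf P(T_B>n+K)\ge(1-G_K(B))\,\mathsf P(T_B>n),\qquad n\ge0,\tag{A.3}$$
$$\mathsf P(T_B=n\mid T_B\ge n)\le\frac{G_K(B)/K+K\eta(B)}{1-G_K(B)},\qquad n\ge1.\tag{A.4}$$

*Proof.* Write $T=T_B$. The event $\{T>n+K\}$ contains the intersection of $\{\max_{\nu<K}\zeta_\nu<B\}$ with the event that the copy restarted at $K$ survives $n$ steps. Both are decreasing in the $\Lambda_j$, which proves (A.3).

If $T=j+1$, then either the copy restarted at time 1 stops at time $j+1$, or $T>j$ and $Z_{j+1}\ge B$. So
$$\mathsf P(T=j+1)\le\mathsf P(T=j)+\eta(B)\mathsf P(T>j),$$
and this also holds trivially for $j<0$. Iterating and averaging gives
$$\mathsf P(T=n)\le K^{-1}\mathsf P(n-K<T\le n)+K\eta(B)\mathsf P(T>n-K).$$
By (A.3), $\mathsf P(T>n)\ge(1-G_K(B))\mathsf P(T>n-K)$, including when $n<K$. This yields (A.4). ∎

**Lemma 5.** *Let $0<\lambda\le1$, and suppose that $w_{k+1}\le\lambda w_k$ for $k\ge k_0\ge1$. For $x,s>0$ put $\Delta(s)=\sum_{1\le k<k_0}\mathsf E(Z_k-s/k_0)^+$. Then*
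$$c(\lambda)\,[\mathsf{PD}^*-\phi(x)]\le(x+s)h+\Delta(s).\tag{A.5}$$
*If also $w_{k+1}\ge\lambda'w_k$ for $k\ge k_0$, where $0<\lambda'<1$, then for every $K\ge1$,*
$$c(\lambda)\,\mathsf{PD}^*\le sh+\Delta(s)+\frac1{\kappa(\lambda')}\Big[xh+\Big(\frac1K+h\Big)\int_x^\infty G_K(t)\,dt\Big].\tag{A.6}$$

*Proof.* Truncating a stopping time preserves (1). In view of (2), it suffices to prove both bounds for a bounded $T$ satisfying (1), with $p$ in place of $\mathsf{PD}^*$ and $1/\mathsf ET$ in place of $h$.

Let $V_0=0$, $V_n=\lambda\Lambda_n\max(1,V_{n-1})$ and $v_n=(1-V_n)^+$. Rewriting (1) with $u=v_\nu$ and summing over $\nu$ gives
$$p\,\mathsf E\sum_{\nu<T}v_\nu\le\mathsf E\sum_{\nu<T}v_\nu Z_{\nu,T}.\tag{A.7}$$

*Total weight.* Restarting $V$ from zero at time $T$ can only increase the weights, so $\mathsf E\sum_{i<n}v_{T+i}\le\mathsf E\sum_{i<n}v_i$. Subtracting both sides from $\mathsf E\sum_{\nu<T+n}v_\nu$ gives
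$$\mathsf E\sum_{\nu<T}v_\nu\ge\sum_{j\ge0}\mathsf E[v_{n+j};T>j].$$
Now $V_{n+j}$ is the maximum of $V_j\lambda^nL_{j,j+n}$, which tends to zero as $n\to\infty$, and a variable independent of the first $j$ steps. The latter is distributed as $\max_{1\le k\le n}\lambda^kL_{0,k}$. Letting $n\to\infty$ yields
$$\mathsf E\sum_{\nu<T}v_\nu\ge c(\lambda)\,\mathsf ET.\tag{A.8}$$

*Long windows.* By induction, $\sum_{\nu\le j}v_\nu\lambda^{j-\nu}L_{\nu,j}=\max(1,V_j)$, which equals 1 when $v_j>0$. For $\nu\le j\le n-k_0$ we have $Z_{\nu,n}\le\lambda^{j-\nu}L_{\nu,j}Z_{j,n}$. Given $\mathcal I\subset\{0,\dots,n-k_0\}$, take $j$ to be its largest element with $v_j>0$, if there is one. This gives
$$\sum_{\nu\in\mathcal I}v_\nu Z_{\nu,n}\le\max_{\nu\in\mathcal I}Z_{\nu,n},\tag{A.9}$$
where an empty maximum is zero.

*Short windows.* The terms on the right of (A.7) with $T-\nu<k_0$ total at most
$$s+\sum_{\nu<T}\sum_{1\le k<k_0}(Z_{\nu,\nu+k}-s/k_0)^+,$$
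whose expectation is $s+\Delta(s)\mathsf ET$.

*Proof of (A.5).* If $Z_{\nu,T}\ge x$, then the copy of $\tau_x$ started at $\nu$ has stopped by time $T$. Changing measure to $\mathsf P_\nu$ and using the monotonicity of $w$ gives
$$\mathsf E[v_\nu Z_{\nu,T};T>\nu,Z_{\nu,T}\ge x]\le\phi(x)\,\mathsf E[v_\nu;T>\nu].$$
By (A.9), the long windows with $Z_{\nu,T}<x$ contribute at most $x$. Hence
$$(p-\phi(x))\,\mathsf E\sum_{\nu<T}v_\nu\le x+s+\Delta(s)\mathsf ET.$$
If $p>\phi(x)$, apply (A.8). Otherwise the bound is trivial.

*Proof of (A.6).* By (A.9), all long windows together contribute at most $W=\max_{\nu\le T-k_0}Z_{\nu,T}$. Extending the maximizing window beyond $T$ shows that
$$\max_{\nu<T}\zeta_\nu\ge W\sup_{i\ge0}(\lambda')^iL_{T,T+i}.$$
The last factor is independent of $W$ and has mean $\kappa(\lambda')$. On the other hand,
$$\max_{\nu<T}\zeta_\nu\le x+\sum_{j\ge0}\mathbf 1_{\{T>jK\}}\Big(\max_{jK\le\nu<(j+1)K}\zeta_\nu-x\Big)^+.$$
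The two factors in each summand are independent. Therefore
$$\kappa(\lambda')\,\mathsf EW\le x+(\mathsf ET/K+1)\int_x^\infty G_K(t)\,dt.$$
Combine this with (A.7), (A.8) and the bound for short windows. ∎

*Proof of Theorem 2.* By (A.3) with $K=1$, we have $\mathsf P(T_B>n+1)\ge q\mathsf P(T_B>n)$, so $T_B\in\mathbb C(m,\alpha)$. Since $\alpha/m\le1-q=G(B)$, (7) gives
$$Bh\le\phi(B)/(1-\alpha).\tag{A.10}$$
Use (A.5) with $\lambda=1$, $k_0=1$, $x=B$ and $s\downarrow0$. It gives
$$\mathsf{PD}^*\le\phi(B)\Big[1+\frac1{(1-\alpha)c(1)}\Big],$$
and (7) completes the proof. ∎

### C. Proof of Theorem 3 and Corollary 1

In cases (a) and (c), take $G(B)=1-q$. The function $G$ is positive everywhere in these cases, so $B\to\infty$ as $\alpha\to0$. By (7), it suffices to show that $\limsup\mathsf{PD}^*/\phi(B)\le1$.

*Case (a).* Here $I=\mathsf E_0\log\Lambda\in(0,\infty)$ and $\log w_k=o(k)$. With $k=\lceil2I^{-1}\log B\rceil$, the law of large numbers gives
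$$\phi(B)\ge w_k\mathsf P_0(Z_k\ge B)=B^{-o(1)}.$$
Fix $\delta,\varepsilon\in(0,1/2)$. Choose $K$ with $\mathsf P_0(L_{0,K}\ge2/\delta)\ge1-\varepsilon$, and then $k_1$ with $w_{k+K}\ge(1-\varepsilon)w_k$ for $k\ge k_1$. The strong Markov property at $\tau_{\delta B}$ gives
$$\phi(B)\ge(1-\varepsilon)^2\big[\phi(\delta B)-\mathsf P_0(\tau_{\delta B}<k_1)\big].$$
The last probability is $O(B^{1-\gamma})=o(\phi(B))$. Since $\phi$ is nonincreasing and $\varepsilon$ is arbitrary, $\phi(\delta B)\sim\phi(B)$.

Apply (A.5) with $\lambda=1$, $k_0=1$, $x=\delta B$ and $s\downarrow0$. By (A.10),
$$\limsup\frac{\mathsf{PD}^*}{\phi(B)}\le1+\frac{\delta}{(1-\alpha_0)c(1)}$$
for any fixed $\alpha_0\in(0,1)$. Let $\delta\to0$.

*Case (c).* Let $k_*=\sup\{k:w_k>0\}\le\infty$ and fix $\lambda,\delta\in(0,1)$. Choose a finite $k_0\le k_*$ with $w_{k+1}\le\lambda w_k$ for $k\ge k_0$. For fixed $k\le k_*$ and $a>0$,
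$$\log\mathsf P_0(Z_k\ge aB)\sim-\frac{\log^2B}{2k\theta^2}.\tag{A.11}$$
Since $\phi(B)\ge w_{k_0}\mathsf P_0(Z_{k_0}\ge B)$, these probabilities are $o(\phi(B))$ for $k<k_0$. In particular, $\Delta(\delta B)=o(\phi(B))$.

Put $\Phi(x)=\sum_kw_k\mathsf P_0(Z_k\ge x)$, so that $\Phi\ge\phi$. For $k\ge k_0$ we have $\pi_k\ge(1-\lambda)w_k$, and $\sum_k\pi_k\mathsf P_0(Z_k\ge B)\le\phi(B)$. Hence $\Phi(B)=O(\phi(B))$.

As $r=0$, we have $\inf_{k\le k_*}k^{-1}\log(B/w_k)\to\infty$. The inequality $\mathrm Q(t+s)\le e^{-ts}\mathrm Q(t)$ for $t,s\ge0$ then shows that
$$\frac{\mathsf P_0(Z_k\ge(1+\delta)B)}{\mathsf P_0(Z_k\ge B)}\le(1+\delta)^{1/2-\log(B/w_k)/(k\theta^2)}\to0$$
uniformly in $k\le k_*$. Therefore $\phi((1+\delta)B)=o(\phi(B))$.

Apply (A.5) with $x=(1+\delta)B$ and $s=\delta B$. By (8) and (A.10),
$$\limsup\frac{\mathsf{PD}^*}{\phi(B)}\le\frac{1+2\delta}{1-\lambda}.$$
Let $\delta,\lambda\to0$.

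*Case (b).* Put $S_k=\log(r^kL_{0,k})$ and $\bar S_k=\max_{0\le i\le k}S_i$. Let $\chi(t)=\log\mathsf Ee^{tS_1}$ and $I=\chi'(\omega)>0$. Since $\mathsf P(Z_k\ge x)\le w_k/x$ and $\sum w_k<\infty$, the function $\Psi$ is continuous and $\Psi(x)\le C/x$.

**Step 1: $\Psi$ is regularly varying of index $-\omega$, and $\eta=o(\Psi)$.** We use Petrov's theorem [17]. For a nonlattice walk with finite mean and $\chi(\gamma)<\infty$, it states that
$$\mathsf P(S_k\ge k\chi'(t))\sim C(t)\,k^{-1/2}e^{-k[t\chi'(t)-\chi(t)]}\tag{A.12}$$
uniformly for $t$ in compact subsets of $(0,\gamma)$, where $C(t)$ is positive and continuous.

Write $\ell=\log x$ and $\epsilon_k=\log(w_k/r^k)$. By (9), $\epsilon_{k+1}-\epsilon_k\to0$, so $\epsilon_k=o(k)$. The $k$th term of $\Psi(x)$ is
$$\mathsf P(S_k\ge\ell-\epsilon_k)\le e^{-t\ell+t\epsilon_k+k\chi(t)},\qquad 0<t<\gamma.$$
Fix a small $\delta>0$. Take $t$ slightly above $\omega$ for $k\le(1-\delta)\ell/I$, and slightly below $\omega$ for $k\ge(1+\delta)\ell/I$. Since $\chi(\omega+s)=Is+O(s^2)$, these terms total $O(x^{-\omega-\delta'})$ for some $\delta'>0$. They are negligible, because by (A.12) the term with $k=\lfloor\ell/I\rfloor$ is $x^{-\omega+o(1)}$.

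For the remaining $k$ we can write $\ell-\epsilon_k=k\chi'(t_k)$ with $t_k=\omega+O(\delta)$. Regard $k[t\chi'(t)-\chi(t)]$ as a function of the level $k\chi'(t)$ and of $k$. Its partial derivatives are $t$ and $-\chi(t)$, respectively. This has two consequences, uniformly over these $k$.

- Replacing $x$ by $ax$ multiplies the $k$th term by $a^{-t_k}(1+o(1))$. Letting $\delta\to0$ gives $\Psi(ax)/\Psi(x)\to a^{-\omega}$.
- The ratio of consecutive terms is $e^{\chi(t_k)}(1+o(1))=1+O(\delta)$. For any fixed $J$ and small enough $\delta$, each of the $J$ terms following the largest one is eventually at least half of it. Thus $\limsup\eta/\Psi\le2/J$ for every $J$.

This proves the claim. Two standard results on regular variation [18, §1.5] now apply. Karamata's theorem gives $\int_x^\infty\Psi\sim x\Psi(x)/(\omega-1)$. Potter's bound gives $\Psi(x/t)\le Ct^\gamma\Psi(x)$ for $1\le t\le x/x_0$ and some $x_0$. For large $x$ this bound extends to $t>x/x_0$, since there $\Psi(x/t)\le C'(t/x)^\gamma$, while $x^{-\gamma}=o(\Psi(x))$. By dominated convergence,
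$$\mathsf E\Psi(x/\xi)\sim\Psi(x)\,\mathsf E\xi^\omega\qquad\text{if }\xi\ge1\text{ and }\mathsf E\xi^\gamma<\infty.\tag{A.13}$$

**Step 2: the constants.** Put $\mathcal H_K=K^{-1}\mathsf Ee^{\omega\bar S_{K-1}}$ and $d_K=\mathsf Ee^{S_K+(\omega-1)\bar S_K}$. For $j\ge0$ let $A_j=\{S_j>S_i\text{ for all }0\le i<j\}$, and define
$$a_j=\mathsf E[e^{\omega S_j};A_j],\quad a_j'=\mathsf E[e^{S_j};A_j],\quad b_j=\mathsf P(\bar S_j=0),\quad b_j'=\mathsf E[e^{S_j};\bar S_j=0].$$
By time reversal, $a_j$ is the probability that the walk tilted by $e^{\omega S_j}$ stays positive for $j$ steps. That walk has drift $I>0$, so $a_j\downarrow a>0$. Similarly $b_j\downarrow b>0$.

Splitting a path at its first maximum gives the convolution identities
$$\mathsf Ee^{\omega\bar S_K}=\sum_{j=0}^Ka_jb_{K-j},\qquad d_K=\sum_{j=0}^Ka_jb'_{K-j},$$
$$\mathsf Ee^{\bar S_K}=\sum_{j=0}^Ka'_jb_{K-j},\qquad r^K=\sum_{j=0}^Ka'_jb'_{K-j}.$$
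The last two yield $\kappa(r)=b\sum a_j'$ and $(\sum a_j')(\sum b_j')=1/(1-r)$. The first two then yield
$$\mathcal H_K\to\mathcal H=ab>0,\qquad d_K\to a\sum_jb_j'=\frac{\mathcal H}{(1-r)\kappa(r)}.\tag{A.14}$$

**Step 3: false alarms.** Fix $K$. For each integer $j$, let $E_j$ be the event that $Z_{\nu,n}\ge x$ for some $0\le\nu<K$ and $n>\nu$ with $0\le n-(K-1+j)<K$. An exceedance with $\nu<K$ makes $K$ of these events occur, so $KG_K(x)\le\sum_j\mathsf P(E_j)$.

The events with $j<3-2K$ are empty. For each fixed $j$, $\mathsf P(E_j)=O(x^{-\gamma})=o(\Psi(x))$. Given $\delta>0$, for all large $j$ condition (9) shows that $E_j$ implies
$$(1+\delta)\,\xi\,Z_{K-1,K-1+j}\,\xi'\ge x,$$
where $\xi=\max_{\nu<K}e^{S_{K-1}-S_\nu}$ and $\xi'=\max_{0\le i<K}e^{S_{K-1+j+i}-S_{K-1+j}}$. The three random factors are independent, and $\xi,\xi'$ are distributed as $e^{\bar S_{K-1}}$. Summing over $j$, applying (A.13) and letting $\delta\to0$ gives
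$$\limsup_{x\to\infty}\frac{G_K(x)}{K\Psi(x)}\le\mathcal H_K^2.\tag{A.15}$$

Since $K$ is arbitrary and $\eta=o(\Psi)$, (A.4) and (A.14) give
$$\sup_n\mathsf P(T_B=n\mid T_B\ge n)\le(1+\varepsilon(B))\,\mathcal H^2\Psi(B)$$
for large $B$, with a continuous function $\varepsilon(B)\to0$. For small $\alpha$, choose $B$ so that the right side equals $\alpha/m$. Then $T_B\in\mathbb C(m,\alpha)$, $B\to\infty$, and $\mathcal H^2\Psi(B)\sim\alpha/m\sim h$.

**Step 4: detection probability of $T_B$.** Fix $K$ and $\delta\in(0,1)$, and write $k=j+2K$. Now put
$$\xi=\max_{0\le\nu\le K}e^{S_K-S_\nu},\qquad\xi'=\max_{0\le i\le K}e^{S_{K+j+i}-S_{K+j}}.$$
By (9), there is $j_0$ such that for $j\ge j_0$,
$$\{(1-\delta)\,\xi Z_{K,K+j}\,\xi'\ge B\}\subset\{T_B\le k\},$$
$$\pi_kL_{0,k}\ge(1-\delta)(1-r)\,e^{S_K}Z_{K,K+j}\,e^{S_k-S_{K+j}}.$$
The pairs $(S_K,\log\xi)$ and $(S_k-S_{K+j},\log\xi')$ are independent copies of $(S_K,\bar S_K)$, and are independent of $Z_{K,K+j}$. By Step 1,
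$$\sum_{j\ge j_0}\mathsf E[Z_j;Z_j\ge x]=x\Psi(x)+\int_x^\infty\Psi+O(x^{1-\gamma})\sim\frac{\omega}{\omega-1}\,x\Psi(x).$$
In (7), write $\mathsf P_0(T_B\le k)=\mathsf E[L_{0,k};T_B\le k]$ and insert these bounds. Condition on the two pairs, sum over $j$, and apply Fatou's lemma. After letting $\delta\to0$ we get
$$\liminf\frac{\mathsf{PD}(T_B)}{B\Psi(B)}\ge\frac{\omega(1-r)}{\omega-1}\,d_K^2.$$
Letting $K\to\infty$ and using (A.14) gives
$$\liminf\frac{\mathsf{PD}(T_B)}{Bh}\ge\frac{\omega}{(\omega-1)(1-r)\kappa(r)^2}.\tag{A.16}$$

**Step 5: the matching upper bound.** Apply (A.6) with $0<\lambda'<r<\lambda<1$, $x=B$ and $s=\delta B$. Here $\Delta(\delta B)=O(B^{1-\gamma})=o(Bh)$. By (A.15) and Karamata's theorem,
$$c(\lambda)\limsup\frac{\mathsf{PD}^*}{Bh}\le\delta+\frac1{\kappa(\lambda')}\Big[1+\frac{\mathcal H_K^2}{(\omega-1)\mathcal H^2}\Big].$$
Let $\delta\to0$, $K\to\infty$ and $\lambda,\lambda'\to r$. By (8), the resulting upper bound equals the right side of (A.16). Since $\mathsf{PD}(T_B)\le\mathsf{PD}^*$, this proves (10) and the theorem. ∎

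*Proof of Corollary 1.* The proof of (A.3) with $K=1$ applies equally when only windows of length $d$ are tested. Hence $T_{\rm FMA}\in\mathbb C(m,\alpha)$.

Let $G(B)=1-q$. The event $\{Z_d\ge B\}$ is an upper tail event for $Y_1+\dots+Y_d$, with $\mathsf P$-probability at most $1-q$. Therefore
$$\mathsf{PD}^*\ge\mathsf{PD}(T_{\rm FMA})\ge\mathrm Q\big(\mathrm Q^{-1}(1-q)-\theta\sqrt d\big)\ge\mathsf P_0(Z_d\ge B).$$
By (A.11), $\phi(B)\le\sum_{k\le d}\mathsf P_0(Z_k\ge B)\sim\mathsf P_0(Z_d\ge B)$. Finally, $\mathsf{PD}^*\sim\phi(B)$ by Theorem 3(c). ∎
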